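# The Price of "Free" Privacy: Polynomial Lower Bounds for the Noise of Rotation-Free CKKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogilvie proposed using the noise left by the CKKS homomorphic encryption scheme as a source of Differential Privacy (DP), and analysed this noise as Gaussian. We show that in the proposed setting (textbook CKKS, no rotations, output read from one slot) it is much weaker than Gaussian noise. Our lower bounds assume circular Ring-LWE and let the ring dimension grow. They use no independence heuristic.

Fix $\varepsilon$ and let $\delta$ be small. If a circuit of any fixed depth is $(\varepsilon,\delta)$-private against an observer who knows the key, its root mean square error is $\Omega(\delta^{-1/4})$ times its sensitivity. The Gaussian mechanism needs only $O(\sqrt{\log(1/\delta)})$. Plain addition attains the exponent $1/4$, and averaging $r$ slots changes it to exactly $1/(4r)$.

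We also prove lower bounds against an observer who sees only the output. For Ogilvie's ridge regression case study, with $n$ records, at least three features and $\delta=1/n$, this observer forces the noise scale to be $\Omega(n^{-1/2})$. That is the error of local DP, which needs no encryption.

**Keywords:** Differential Privacy · Homomorphic Encryption · Lower Bounds

## 1 Introduction

The CKKS scheme [4] computes on encrypted real numbers and returns a noisy result. Differential Privacy [7] protects individuals by making results noisy. Ogilvie [16] asked whether the first kind of noise can serve as the second. Following the average-case analysis of [5], that work models the output as a Gaussian with database-dependent variance. It identifies this dependence as the main obstacle, and reports $\varepsilon\approx2$ for ridge regression.

We study the converse question: *how much accuracy must be given up before CKKS noise can be private?*

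The answer is governed by a different obstacle, which is present even when the noise does not depend on the data. A slot is the value of a polynomial at a root of unity $\zeta$. Up to lower-order terms, every error introduced in that slot is a multiple of $s(\zeta)$ or $e(\zeta)$, where $s$ is the secret key and $e$ is the error in the public key. These two complex numbers are drawn once, so they never average out. With probability about $t^4$, both are a fraction $t$ of their usual size. All the injected errors then shrink together, and $\delta$ has to pay for this event.

A deep circuit might hope to escape by computing a rapidly varying function of its own noise. We show that it cannot. Slot arithmetic is holomorphic, and an inequality in the spirit of the Schwarz lemma forces the output noise to shrink with the key, whatever the degree.

### 1.1 Contributions

We work with rotation-free textbook CKKS. Except in Theorem 5, the circuit is fixed, the ring dimension $N$ tends to infinity, and $N/\Delta$ converges, where $\Delta$ is the precision parameter. Theorem 3 is unconditional. The other theorems assume circular Ring-LWE.

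- **The noise law.** We prove a limit theorem for the slot noise of the actual scheme, in which the rounding errors are independent of the key (Theorem 1).
- **Every circuit.** When one slot is read, privacy given the key costs error $\Omega(\delta^{-1/4})$ times the sensitivity, with a constant independent of the circuit (Theorem 2). For counting $n$ bits with $\varepsilon=1$, this gives error $\Omega(\sqrt n)$ at $\delta=n^{-2}$ and $\Omega(n)$ at $\delta=n^{-4}$. Against an observer who sees only the output, any circuit for a $d$-dimensional sum has error $\Omega(\delta^{-1/4+1/d})$.
- **Tightness.** Suppose the decoder averages $r$ slots, for fixed $r$. For small $\delta$ and large $n$, the optimal error for counting, given the key, is $\Theta(\varepsilon^{-1}(\varepsilon/\delta)^{1/(4r)})$ (Corollary 1 and Theorem 3). Averaging about $\log(1/\delta)$ slots recovers the Gaussian rate.
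- **Ridge regression.** With $d\ge3$ features and small $\delta\ge1/n$, privacy of the output alone requires $N/\Delta=\Omega(1/(n\sqrt\delta))$ (Theorem 4). Given the key and with $\delta=1/n$, the same bound holds when $n$ grows as fast as $N$ (Theorem 5).

### 1.2 Related Work

**Homomorphic Encryption.** Treating a slot of a product as a product of complex Gaussians goes back at least to [9]. Gao and Zheng [8] showed that Ring-LWE ciphertext noise is heavy-tailed, contrary to the Gaussian heuristic. Their concern is noise that is unexpectedly large, and ours is noise that is unexpectedly small. Our independence proof uses the two-copy argument from leakage-resilient cryptography; see Dodis and Yu [6]. Related statements about LWE with hints appear in [12].

**Differential Privacy.** Wei et al. [18] compute the exact privacy loss between arbitrary Gaussians, which sharpens the bounds of [16] within the Gaussian model. Reimherr and Awan [17] observed that the multivariate Laplace density has a pole, which rules out pure DP. Lemma 2 is a quantitative version of this observation for a wider class of laws. Our packing arguments follow Hardt and Talwar [11].

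**DP and HE.** The works [10,13,14] concern adversaries who see ciphertexts together with their decryptions. Our observers see no ciphertexts. Aggregation is singled out in [15] as an easier case for the proposal of [16], because its noise is independent of the data. Our bounds apply to it too. We know of no earlier lower bound of this kind that covers all rotation-free circuits.

### 1.3 Paper Outline

Section 2 fixes the model. Section 3 gives the general bounds, and Section 4 treats ridge regression. Sections 5 and 6 conclude. Deferred proofs are in the appendices.

## 2 Background

### 2.1 Basic Notation

We write $\|\cdot\|$ for the Euclidean or operator norm. A standard complex Gaussian $z$ is rotation invariant with $\mathbb E|z|^2=1$, so $|z|^2$ is exponential with mean 1. A standard complex Gaussian vector has independent entries of this kind. "Efficient" means computable by circuits of size polynomial in $N$.

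### 2.2 CKKS

Let $N$ be a power of two and $R=\mathbb Z[X]/(X^N+1)$. The moduli are $q_l=q_0\Delta^l$ for $l\le L$, and $P\ge q_L$, all of polynomial bit length. The secrets $s,v$ have independent uniform coefficients in $\{-1,0,1\}$. The errors $e,e',e_1,e_2$ have independent coefficients from a fixed centred discrete Gaussian $\chi$ of variance $\sigma^2$. With $a,a'$ uniform, the keys are
$$\mathsf{pk}=(-as+e,\ a)\bmod q_L,\qquad \mathsf{evk}=(-a's+e'+Ps^2,\ a')\bmod Pq_L .$$
As in [16], each real input $x$ is encrypted separately, as $v\cdot\mathsf{pk}+(\lfloor\Delta x\rceil+e_1,\ e_2)$.

**Circuits.** Each wire has a scale $\Delta^j$ with $j\ge1$, and inputs have $j=1$. The gates are:

- addition of wires of equal scale, addition of a constant, multiplication by an integer, and dropping a level;
- multiplication by $\lfloor c\Delta\rceil$ for a real constant $c$, which raises $j$ by one;
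- the tensor product of two-component ciphertexts, which adds the exponents;
- key switching, $(d_0,d_1,d_2)\mapsto(d_0,d_1)+\lfloor P^{-1}d_2\cdot\mathsf{evk}\rceil$, with $d_2$ centred;
- rescaling a two-component ciphertext, $\mathsf{ct}\mapsto\lfloor\mathsf{ct}/\Delta\rceil$, which lowers $j$ by one.

Ties in rounding and centring are broken by public fair coins. There are no rotations or conjugations.

**Noise.** Each wire carries a polynomial $\mu\in R$ congruent to its decryption. Encryption, rescaling and key switching add to $\mu$ the respective errors
$$ve+e_1+e_2s,\qquad \tau_0+\tau_1s,\qquad P^{-1}d_2e'+\tau_0+\tau_1s, \tag{1}$$
where $\tau_0,\tau_1$ are the rounding errors of the gate. We call $\tau_0$, $\tau_1$ and $P^{-1}d_2$ the *public polynomials*. Their coefficients lie in $[-\frac12,\frac12]$. They are efficiently computable from the *view*, which consists of $\mathsf{pk}$, $\mathsf{evk}$ and the input ciphertexts. As in [16], we take $q_0$ large enough that the outputs do not wrap around, except with negligible probability.

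A slot is a primitive $2N$-th root of unity $\zeta$, and the value of a wire in that slot is $\mu(\zeta)/\Delta^j$. Evaluation at $\zeta$ is a ring homomorphism. So slot values are obtained by running the circuit over $\mathbb C$ and injecting the errors (1), divided by the scale.

**The release.** Fix $r$ distinct, pairwise non-conjugate slots $\zeta_1,\dots,\zeta_r$. For each of the $d$ outputs, average the real parts of these slots. Optionally, round to a grid whose width tends to 0 with $N$. The result is $\mathcal A_N(D)\in\mathbb R^d$. The decoder of [16] has $r=1$.

Unless stated otherwise, the circuit, its constants and $r$ are fixed, and
$$N\to\infty,\qquad N/\Delta\to\nu<\infty .$$
If $N/\Delta$ were unbounded, fresh noise would swamp every input. We call $\nu$ the *noise scale*. In the accounting of [16], one rescale adds noise of standard deviation $\nu/6$.

**Assumption 1 (circular Ring-LWE).** Each of the following is indistinguishable from uniform by efficient tests: (i) two independently generated pairs $(\mathsf{pk},\mathsf{evk})$ with the same $s$; (ii) four Ring-LWE samples modulo $q_L$ with a common ternary secret and errors from $\chi$.

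### 2.3 Differential Privacy

Two random variables are *$(\varepsilon,\delta)$-close* if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for all events $E$, and likewise with their roles exchanged. Closeness is preserved by post-processing. It is also preserved by weak limits, since it can be tested on continuous $[0,1]$-valued functions. Databases are adjacent if they differ in one row.

**Definition 1.** A circuit is *$(\varepsilon,\delta)$-private* if, for all large $N$, the releases on adjacent databases are $(\varepsilon,\delta)$-close. It is *$(\varepsilon,\delta)$-private given the key* if this holds for the pair consisting of the key generation coins and the release.

The second notion asks for privacy under a key fixed in advance, with $\delta$ averaged over keys.

Let $\beta_D$ be the exact value of the circuit on $D$. Its sensitivity $\delta_\beta$ is the supremum of $\|\beta_D-\beta_{D'}\|$ over adjacent pairs. The *error* of the circuit for a target function $f$ is
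$$\alpha=\sup_D\ \limsup_N\ \big(\mathbb E\|\mathcal A_N(D)-f(D)\|^2\big)^{1/2}.$$
Unless we name a target, it may be arbitrary.

### 2.4 Ridge Regression Case Study

A database has $n$ rows $(x_i,y_i)\in[-1,1]^d\times[-1,1]$. Put $b=\sum_iy_ix_i$ and $G=\sum_ix_ix_i^{\mathsf T}$. As in the experiments of [16], the regularization is $\lambda=1$ and step $i$ has learning rate $1/i$. Thus $\beta^{(0)}=0$ and
$$\beta^{(i)}=\Big(1-\frac1i\Big)\beta^{(i-1)}+\frac{b-G\beta^{(i-1)}}{in},\qquad i=1,\dots,k. \tag{2}$$
The *ridge circuit* computes each entry of $b$ and $G$ with one key switch and one rescale. It computes each coordinate of (2) at scale $\Delta^3$, with one key switch, and then rescales twice. Its output is $\beta^{(k)}$, read with $r=1$. So there is one rounding at scale $\Delta$ per statistic, and one per weight per step, as in [16, Appendix C.1].

### 2.5 Notation Key

| Symbol | Meaning |
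|---|---|
| $N,\ \Delta,\ \nu$ | ring dimension, precision parameter, noise scale |
| $r,\ m=2r$ | number of slots read, number of key values involved |
| $\omega\in\mathbb C^m$ | normalised key values |
| $n,\ d,\ k$ | rows, output dimension, iterations |
| $\beta_D,\ \delta_\beta,\ \alpha$ | exact output, sensitivity, error |

## 3 Differential Privacy Analysis

We first identify the limit law of the release. Let $\omega_N\in\mathbb C^m$ list the numbers $s(\zeta_l)/\sqrt{2N/3}$ and $e(\zeta_l)/(\sigma\sqrt N)$ for $l\le r$.

**Theorem 1.** *Fix a circuit and let Assumption 1 hold. Along some infinite set of $N$, for every database $D$, the pair $(\omega_N,\mathcal A_N(D))$ converges in law to a pair $(\omega,\mathcal A(D))$ of the following form.*

*The vectors $\omega=(z_1,w_1,\dots,z_r,w_r)$, $u$, $v$ and $\tau$ are independent, and their laws do not depend on $D$. The first three are standard complex Gaussian, and each entry of $\tau$ has second moment at most $1/4$. Slot $l$ is computed by running the circuit over $\mathbb C$ with only these errors:*
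$$\sigma\nu\sqrt{2/3}\,(u_{i,l}z_l+v_{i,l}w_l)\quad\text{at input }i,$$
$$\nu\sqrt{2/3}\;\tau_{g,l}z_l\quad\text{at each rescale }g\text{ down to scale }\Delta .$$
*In particular, with $\Theta=(u,v,\tau)$,*
$$\mathcal A(D)=\beta_D+\operatorname{Re}H_{D,\Theta}(\omega), \tag{3}$$
*where $H_{D,\Theta}:\mathbb C^m\to\mathbb C^d$ is a complex polynomial map with $H_{D,\Theta}(0)=0$.*

*Proof.* See Appendix A. ∎

The theorem does not say that the rounding errors are uniform, or independent of each other. We will need neither property.

Call $\omega$ *$t$-weak* if $\|\omega\|^2\le t^2m$. The next lemma is the reason that depth does not help.

**Lemma 1.** *Let $H:\mathbb C^m\to\mathbb C^d$ be a complex polynomial map with $H(0)=0$, let $\omega$ be standard complex Gaussian, and let $0<t\le1$. Then $\mathbb E\operatorname{Re}H(\omega)=0$, the vector $\omega$ is $t$-weak with probability at least $(t^2/2)^m$, and*
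$$\mathbb E\big[\|\operatorname{Re}H(\omega)\|^2\ \big|\ \omega\text{ is }t\text{-weak}\big]\le t^2\,\mathbb E\|\operatorname{Re}H(\omega)\|^2 .$$

*Proof.* Write $H=\sum_{j\ge1}H_j$ with $H_j$ homogeneous of degree $j$. Then $H(e^{i\theta}\omega)=\sum_je^{ij\theta}H_j(\omega)$. Averaged over $\theta$, its real part has mean zero and mean square norm $\frac12\sum_j\|H_j(\omega)\|^2$. Since $\omega$ is rotation invariant, the first claim follows, and
$$\phi(x):=\mathbb E\big[\|\operatorname{Re}H(\omega)\|^2\ \big|\ \|\omega\|^2=x\big]=\sum_{j\ge1}c_jx^j\quad\text{with all }c_j\ge0 .$$
So $\phi$ is increasing and convex, with $\phi(0)=0$. For $x\le t^2m$, convexity and Jensen's inequality give
$$\phi(x)\le t^2\phi(m)\le t^2\,\mathbb E\,\phi(\|\omega\|^2).$$
Finally, all coordinates of $\omega$ have modulus at most $t$ with probability $(1-e^{-t^2})^m\ge(t^2/2)^m$. ∎

We apply the lemma to (3) conditionally on $\Theta$. Second moments cannot increase in a weak limit, and the noise is centred. Hence
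$$\|\beta_D-f(D)\|^2+\mathbb E\|\mathcal A(D)-\beta_D\|^2\le\alpha^2 . \tag{4}$$
Markov's inequality then gives, for every $D$ and $\gamma>0$,
$$\Pr\big[\|\mathcal A(D)-\beta_D\|\ge\gamma/2\ \big|\ \omega\text{ is }t\text{-weak}\big]\le4t^2\alpha^2/\gamma^2 . \tag{5}$$

**Theorem 2.** *Let Assumption 1 hold, and consider any circuit with error $\alpha$.*

*(a) If it is $(\varepsilon,\delta)$-private given the key and $0<\delta<2^{-2r-1}$, then*
$$\alpha\ \ge\ \frac{\delta_\beta}{4\sqrt{1+e^\varepsilon}}\,(2\delta)^{-1/(4r)} .$$

*(b) Suppose it is $(\varepsilon,\delta)$-private, and that there are $M$ pairwise adjacent databases whose exact outputs are pairwise at least $\gamma$ apart. If $\delta^*=\delta+e^\varepsilon/M<2^{-2r-1}$, then*
$$\alpha\ \ge\ \frac\gamma4\,(2\delta^*)^{-1/(4r)} .$$

*Proof.* We may take $\alpha$ to be any finite positive upper bound on the error.

(a) Let $D,D'$ be databases for which $(\omega,\mathcal A(D))$ and $(\omega,\mathcal A(D'))$ are $(\varepsilon,\delta)$-close, and let $\gamma=\|\beta_D-\beta_{D'}\|>0$. Put
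$$\eta=\frac1{2(1+e^\varepsilon)},\qquad t^2=\min\Big\{1,\frac{\eta\gamma^2}{4\alpha^2}\Big\},$$
and let $p$ be the probability that $\omega$ is $t$-weak. Consider the event that $\omega$ is $t$-weak and the release is at distance less than $\gamma/2$ from $\beta_D$. By (5), it has probability at least $(1-\eta)p$ under $D$ and at most $\eta p$ under $D'$. Therefore
$$\delta\ge(1-\eta-e^\varepsilon\eta)\,p=p/2\ge\tfrac12(t^2/2)^m .$$
The hypothesis on $\delta$ excludes $t=1$. Substituting the other value of $t$ gives
$$\alpha\ge\frac{\gamma}{4\sqrt{1+e^\varepsilon}}\,(2\delta)^{-1/(4r)} . \tag{6}$$
Take the supremum over adjacent pairs.

(b) The open balls of radius $\gamma/2$ around the $M$ exact outputs are disjoint. Fix one of the databases, $D_0$. Some ball, say the one around $\beta_D$, contains $\mathcal A(D_0)$ with probability at most $1/M$. So it contains $\mathcal A(D)$ with probability at most $\delta^*$.

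Put $t^2=\min\{1,\gamma^2/(8\alpha^2)\}$. By (5), the same probability is at least $\frac12(t^2/2)^m$. Again $t=1$ is excluded, and rearranging gives the claim. ∎

**Remark 1.** Suppose the exact output is the sum of rows in $[0,1]^d$. Let the last row range over a grid of $J^d$ points with spacing $1/J$, where $J=\lceil(e^\varepsilon/\delta)^{1/d}\rceil$. For fixed $\varepsilon$ and small $\delta$, part (b) gives $\alpha=\Omega(\delta^{-1/(4r)+1/d})$.

Part (a) also covers circuits that only approximate the desired answer.

**Corollary 1.** *Let Assumption 1 hold, with $1/n\le\varepsilon\le1$ and $0<\delta\le4^{-r}\varepsilon/6$. A circuit that is $(\varepsilon,\delta)$-private given the key, and has error $\alpha$ for the sum of $n$ bits, satisfies*
$$\alpha\ge\min\Big\{\frac n4,\ \frac1{100\,\varepsilon}\Big(\frac\varepsilon\delta\Big)^{1/(4r)}\Big\}.$$

*Proof.* Suppose $\alpha<n/4$. By (4), the exact outputs on the all-zero and all-one databases differ by at least $n/2$. Let $g=\lfloor1/\varepsilon\rfloor$. Pass from one database to the other in at most $2n/g$ steps, each changing at most $g$ bits. Some step moves the exact output by $\gamma\ge g/4\ge1/(8\varepsilon)$.

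By group privacy, the two ends of that step are $(1,e\delta/\varepsilon)$-close, and $e\delta/\varepsilon<2^{-2r-1}$. Apply (6) with these parameters, and use $32\sqrt{1+e}\,(2e)^{1/4}<100$. ∎

When the noise is linear in $\omega$, we can remove the loss of $1/d$ in Remark 1.

**Lemma 2.** *Fix $d>2m$ and $\varepsilon>0$. There are $c_1>0$ and an integer $J=1/\gamma$ with the following property. Let $\xi=\operatorname{Re}(A\omega)$, where $A\in\mathbb C^{d\times m}$ is a random matrix independent of the standard complex Gaussian $\omega$, and suppose $\mathbb E\|\xi\|^2\le\rho^2$. Let $Y_a$, for $a\in\{\gamma,2\gamma,\dots,1\}^d$, be pairwise $(\varepsilon,\delta)$-close. If $\Pr[\|Y_a-a-\xi\|>\gamma/4]\le\eta$ for every $a$, then*
$$\delta+(1+e^\varepsilon)\eta\ \ge\ c_1\min\{1,\rho^{-2m}\}.$$

*Proof.* See Appendix B.1. ∎

We now show that the exponents are attained. The *addition circuit* adds $n$ encrypted rows from $[0,1]^d$, with $q_0\ge N^2$. Its sensitivity is $\delta_\beta=\sqrt d$. Put $\rho^2=2n\sigma^2\nu^2/(3r)$.

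**Theorem 3.** *The addition circuit has error $\rho\sqrt d$ for the sum. Let $0<\delta<\varepsilon\le1$. The following hold unconditionally, with a suitable output grid in (a) and (b).*

*(a) If $\rho\ge2\sqrt r\,\delta_\beta\,\varepsilon^{-1}(\varepsilon/\delta)^{1/(4r)}$, the circuit is $(\varepsilon,\delta)$-private given the key.*

*(b) If $d<4r$ and $\rho\ge2\sqrt r\,\delta_\beta/\varepsilon$, it is $(\varepsilon,\delta)$-private.*

*(c) If $d>4r$, there is $c=c(d,r,\varepsilon)>0$ such that $(\varepsilon,\delta)$-privacy with $\delta\le c$ implies $\rho\ge c\,\delta^{-1/(4r)}$.*

*Proof.* See Appendix B.2. ∎

**Remark 2.** Part (a) matches Corollary 1 in both $\varepsilon$ and $\delta$, up to a factor $O(\sqrt r)$, whenever the second term of the minimum is the smaller. Taking $r=\lceil\ln(\varepsilon/\delta)\rceil$ gives $\rho=O(\delta_\beta\sqrt r/\varepsilon)$, the order of the Gaussian mechanism. This repair needs no homomorphic operations, since the encoding of [16] puts the same message in every slot.

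**Remark 3.** Parts (b) and (c) show that the dimension matters for an observer without the key. With one slot, the cost of addition is independent of $\delta$ for $d\le3$, and is $\Theta(\delta^{-1/4})$ for $d\ge5$.

## 4 Case Study

For ridge regression the exponent worsens from $1/4$ to $1/2$. Encryption noise is divided by $n$ in (2), so rescaling noise dominates, and that noise involves only $s(\zeta)$.

For $a\in[-1,1]^d$, let $D_a$ have last row $(a,1)$ and all other rows zero. These databases are pairwise adjacent, with $b=a$ and $G=aa^{\mathsf T}$. For $n\ge d$ the Hessian of the cost has norm at most 2, so no step increases the cost. They therefore lie in the class of databases considered in [16].

### 4.1 Sensitivity

Suppose (2) is run with perturbed statistics $\tilde b,\tilde G$, and an error $\vartheta_i$ is added at step $i$. Multiplying step $i$ by $i$ and telescoping gives
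$$\tilde\beta^{(i)}=\frac{\tilde b}n-\frac{\tilde G}{in}\sum_{j<i}\tilde\beta^{(j)}+\sum_{j\le i}\frac ji\,\vartheta_j . \tag{7}$$
Without errors, induction on (7) shows that the output on $D_a$ is $c_ka/n$, where $1-d/n\le c_k\le1$. Comparing $a=\pm(1,\dots,1)$, we get
$$\delta_\beta\ge\frac{2\sqrt d}{n}\Big(1-\frac dn\Big)\quad\text{for every }k\ge1 .$$
This corrects [16, Corollary 3], whose bound tends to zero with $k$ for these parameters. The Lipschitz constant there contains $1-\lambda$, where the update rule gives $1-\lambda/i$.

### 4.2 Lower Bounds

**Theorem 4.** *Let Assumption 1 hold, and fix $d\ge3$, $k\ge1$ and $\varepsilon>0$. There is $c=c(d,k,\varepsilon,\sigma)>0$ such that, if $1/n\le\delta\le c$ and the ridge circuit is $(\varepsilon,\delta)$-private, then*
$$\nu\ge\frac c{n\sqrt\delta}.$$

*Proof.* Take $\gamma$ from Lemma 2 with its parameter $m$ equal to 1. Below, $C$ denotes constants depending only on $d,k,\varepsilon,\sigma$.

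In the limit of Theorem 1, the computation on $D_a$ is (7) with
$$\tilde b=a+E_b,\qquad\tilde G=aa^{\mathsf T}+E_G,\qquad\vartheta_j=\nu\sqrt{2/3}\,z\,\tau^{(j)} .$$
Here $\tau^{(j)}\in\mathbb C^d$ collects the entries of $\tau$ for step $j$.

Each entry of $E_b$ or $E_G$ consists of one rescale error, at most two input errors times numbers in $[-1,1]$, and a sum of $n$ products of two input errors. Given $\omega$, the input errors are independent rotation-invariant Gaussians. So the $n$ products, including the squares, are conditionally independent and centred. Hence
$$\mathbb E\|E_b\|^2+\mathbb E\|E_G\|^2+\mathbb E\Big(\sum_j\|\vartheta_j\|\Big)^2\le C(\nu^2+n\nu^4).$$

Put $h=\gamma/(4(3d+4))$. Outside an event of probability $\eta\le C(\nu^2+n\nu^4)$, each of $\|E_b\|$, $\|E_G\|$ and $\sum_j\|\vartheta_j\|$ is at most $h$. For $c$ small enough we have $n\ge1/c\ge2(d+1)/h$. Then (7) shows that $B=\max_i\|\tilde\beta^{(i)}\|$ satisfies $B\le h/2+B/2+h$, so $B\le3h$.

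Define
$$\xi=n\operatorname{Re}\sum_{j\le k}\frac jk\,\vartheta_j .$$
Outside the same event, (7) gives
$$\|n\mathcal A(D_a)-a-\xi\|\le h+3h(d+1)=\gamma/4 .$$
The vector $\xi$ has the form $\operatorname{Re}(Az)$ with $A$ independent of $z$. It does not depend on $a$, and $\mathbb E\|\xi\|^2\le d(kn\nu)^2$. Lemma 2, applied to $Y_a=n\mathcal A(D_a)$, gives a constant $c_2>0$ with
$$\delta+C(\nu^2+n\nu^4)\ge c_2\min\{1,(n\nu)^{-2}\}.$$

Suppose $\nu<c/(n\sqrt\delta)$ with $c\le1$. Since $\delta\ge1/n$, we have $\nu^2\le\delta$ and $n\nu^2\le1$. So the left side is at most $(1+2C)\delta$. Since $\delta\le c$, the right side is at least $c_2\delta/c$. This is a contradiction for $c<c_2/(1+2C)$. ∎

At the choice $\delta=1/n$ made in [16], we obtain $\nu=\Omega(n^{-1/2})$. For fixed $d,k,\varepsilon$, the Gaussian mechanism needs noise only $O(\sqrt{\log n}/n)$.

Error $O(n^{-1/2})$ is available in the local model [2] with $\delta=0$. Each user adds Laplace noise to $y_ix_i$ and $x_ix_i^{\mathsf T}$. The analyst clips the averages to $[-1,1]$ and runs (2), whose output is a Lipschitz function of them.

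The next result does not require $N$ to be large compared with $n$. It covers the regime $n\le N$ used in [16].

**Theorem 5.** *Let Assumption 1 hold, and fix $d,k\ge1$ and $\varepsilon>0$. There is $c>0$ with the following property. Let $n=n(N)\to\infty$ with $n\le N$, and let any output grid have width $o(1/n)$. If the ridge circuit is $(\varepsilon,1/n)$-private given the key, then $N/\Delta\ge c/\sqrt n$ for all large $N$.*

*Proof.* See Appendix C. ∎

Theorems 4 and 5 bound the noise scale, and hence the usable precision $\Delta$. Reading them as bounds on the realised error uses the usual estimate of $\nu/6$ per rescale.

### 4.3 A Numerical Example

This subsection is an illustration in an idealised model, and is not used in any proof. We take the limit law, model the roundings as independent and uniform as in [16], and keep only the leading noise term $\xi/n$. The noise is then $\rho\sqrt W Z$, where $W$ is exponential with mean 1, $Z\sim N(0,I_d)$, and $\rho^2=(\nu/6)^2\sum_{j\le k}(j/k)^2$.

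Take the parameters $N=2^{16}$, $\Delta=2^{25}$, $n=1/\delta=4096$, $d=10$ and $k=50$ from [16]. Then $\rho\approx1.35\times10^{-3}$, and the outputs for $a=\pm(1,\dots,1)$ are just over $1.14\rho$ apart. Consider the ball of radius $\rho/16$ around one of them.

- Under its own database, the ball has probability $\mathbb E[1-e^{-1/(256\|Z\|^2)}]>2^{-11}-2\times10^{-7}$.
- The density of $\sqrt WZ$ at radius $x$ is at most $3/(\pi^5x^8)$. So under the other database, the ball has probability at most $16^{-10}/(40\cdot1.07^8)<1.4\times10^{-14}$.

These figures force $\varepsilon>23$. Gaussian noise of the same variance would give $\varepsilon<6$ for this pair. The budgets reported in [16] are near 2.

## 5 Conclusion

The noise in a CKKS slot is scaled by two numbers fixed at key generation, and no rotation-free circuit can remove that dependence. Under circular Ring-LWE and for large $N$, privacy given the key therefore costs a power of $1/\delta$, with optimal exponent $1/(4r)$ when $r$ slots are averaged. For ridge regression read from one slot at $\delta=1/n$, the required noise scale is that of local DP.

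## 6 Further Work

**Fixed Ring Dimension.** Theorems 1–4 give no rate of convergence in $N$. The terms $e_1$ and $\tau_0$ in (1) carry no key factor and are about $\sqrt N$ times smaller than the others. At fixed $N$, we expect the polynomial cost to level off near that factor.

**Observers Without the Key.** We do not know whether the loss of $1/d$ in Remark 1 is necessary for nonlinear circuits. Theorem 3 also leaves open the case $d=4r$.

**Larger Instruction Sets.** Rotations bring more key values into each output, and conjugation breaks holomorphy. Our results cover neither operation, and so do not cover bootstrapping.

## A CKKS Noise

### A.1 Public Polynomials

**Lemma 3.** *Every public polynomial $p$ satisfies $\mathbb E|p(\zeta)|^2\le N/4$ in every slot. This also holds if the view is replaced by a uniform one.*

*Proof.* For odd $j$, the automorphism $X\mapsto X^j$ permutes coefficients up to sign and fixes constants. It preserves the secret, error and uniform distributions. It also commutes in law with rounding and centring, because ties are broken fairly. So it preserves the law of $p$.

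These automorphisms act transitively on the $N$ primitive $2N$-th roots of unity. By Parseval's identity, the average of $|p(\zeta)|^2$ over these roots is the sum of the squared coefficients, which is at most $N/4$. ∎

### A.2 Revealing a Few Coefficients

Let $X=B+\iota(e)$ take values in a product of cyclic groups. Here $B$ is generated from a secret $s$ and fresh coins. The vector $e$ has independent $\chi$ entries and is independent of $(s,B)$. The map $\iota$ adds its entries into distinct coordinates. Let $U$ be uniform on the group.

**Lemma 4.** *Suppose two independent copies of $X$ with the same $s$ are jointly pseudorandom. Let $I$ be a set of boundedly many entries of $e$. Let $g$ be an efficient, possibly randomised, polynomially bounded function, and let $h(s,e_I)$ be any function with polynomially bounded second moment. Then*
$$\mathbb E[g(X)\,h(s,e_I)]=\mathbb Eg(U)\cdot\mathbb Eh+\mathrm{negl}(N).$$

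*Proof.* Put $\bar g=g-\mathbb Eg(U)$. For $a,b\in\mathbb Z^I$, define
$$\Gamma_s(a)=\mathbb E[\bar g(X)\mid s,\ e_I=a],\qquad\Psi_s(b)=\mathbb E[\bar g(X+\iota(b))\mid s].$$
For two copies $X,X'$ with the same secret,
$$\mathbb E_s\Psi_s(b)^2=\mathbb E\big[\bar g(X+\iota(b))\,\bar g(X'+\iota(b))\big].$$
The right side vanishes for independent uniform inputs. So it is at most some negligible $\eta$. The bound is uniform in $b$, because the worst shift can be built into the test.

Since $\chi$ is symmetric, $\Psi_s=\chi^{\otimes I}*\Gamma_s$. The Fourier series of $\chi$ is strictly positive, by Poisson summation. Wiener's lemma states that an $\ell^1(\mathbb Z)$ sequence whose Fourier series has no zero has a convolution inverse in $\ell^1(\mathbb Z)$. Let $\psi$ be this inverse for $\chi$. It does not depend on $N$.

Then $\Gamma_s=\psi^{\otimes I}*\Psi_s$, and Minkowski's inequality gives, for every $a$,
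$$\big(\mathbb E_s\Gamma_s(a)^2\big)^{1/2}\le\|\psi\|_1^{|I|}\sqrt\eta .$$
Finally, $\mathbb E[\bar g(X)h]=\mathbb E[\Gamma_s(e_I)h]$, and $e_I$ is independent of $s$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proof of Theorem 1

**Step 1: the secret polynomials.** Let $\Lambda_N$ list the values in the $r$ slots of $s$, $e$, and the polynomials $v,e_2$ of each input, each normalised to variance one.

We have $\sum_{j<N}\theta^j=0$ for $\theta=\zeta_l\zeta_{l'}$, and also for $\theta=\zeta_l/\zeta_{l'}$ when $l\ne l'$. So $\Lambda_N$ has the covariance of a standard complex Gaussian vector $\Lambda$. By the Lindeberg central limit theorem, it converges to $\Lambda$ in law. Its entries are uniformly subgaussian, so all moments converge too.

**Step 2: moments given the view.** Let $g$ be an efficient bounded function of the view, and let $Q$ be a fixed monomial in the real and imaginary parts of $\Lambda_N$. We claim that
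$$\mathbb E[g(\text{view})\,Q]=\mathbb Eg(U)\cdot\mathbb EQ+\mathrm{negl}(N). \tag{8}$$
Expand $Q$ into polynomially many products $h_0h_1\cdots h_p$, with bounded coefficients. Here $h_0$ is a monomial of bounded degree in the coefficients of $(s,e)$, and $h_i$ is one in the coefficients of $(v,e_2)$ for input $i$. Truncating error coefficients at $N$ makes each factor polynomially bounded, at negligible cost.

First apply Lemma 4 to $X=(\mathsf{pk},\mathsf{evk})$, using Assumption 1(i). The test encrypts the inputs itself and returns $g\,h_1\cdots h_p$. This replaces the keys by uniform ones, and $h_0$ by its mean.

Next apply Lemma 4 to $X=(\mathsf{pk},\mathsf{ct}_i)$ for $i=1,\dots,p$ in turn, with $\mathsf{pk}$ uniform and secret $v$. Two copies form four Ring-LWE samples, up to a known shift, so Assumption 1(ii) applies. The test samples $\mathsf{evk}$ and the earlier ciphertexts uniformly, and encrypts the later inputs itself. This replaces $\mathsf{ct}_i$ by a uniform pair, and $h_i$ by its mean.

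By non-uniformity, the negligible bounds hold uniformly over the products. Summing proves (8).

**Step 3: independence.** Let $T_N$ list the values $\tau_1(\zeta_l)/\sqrt N$ over all rescale gates. By Lemma 3, $T_N$ is tight under uniform views. Choose a subsequence along which it converges in law to some $\tau$. This choice does not involve $D$, and the entries of $\tau$ have second moment at most $1/4$.

Let $\varphi$ be a rational piecewise linear function with values in $[\frac12,1]$, constant outside a box. Then $\varphi(T_N)$ is efficiently computable from the view, up to negligible error. Reweight the real experiment by $\varphi(T_N)/\mathbb E\varphi(T_N)$. By (8), the moments of $\Lambda_N$ under the new measure still converge to those of $\Lambda$.

A Gaussian law is determined by its moments. So for every bounded continuous $F$,
$$\mathbb E[\varphi(T_N)F(\Lambda_N)]\to\mathbb E\varphi(\tau)\cdot\mathbb EF(\Lambda).$$
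The pair $(T_N,\Lambda_N)$ is tight by Lemma 3, and these test functions determine its limit points. Hence it converges to the independent pair $(\tau,\Lambda)$.

**Step 4: the circuit.** Evaluate (1) at $\zeta_l$ and divide by the scale. By Step 1 and Lemma 3, each polynomial appearing in (1) has slot value $O(\sqrt N)$ in probability, where $P^{-1}d_2$ counts as one polynomial.

Since $\Delta=\Omega(N)$, the terms $e_1$ and $\tau_0$ vanish in the limit. So do all errors injected at scale $\Delta^2$ or higher, which include every key-switching error. The remaining terms converge jointly to those in the theorem, and the encoded inputs and constants converge to their exact values. The continuous mapping theorem gives the stated limit.

The injected errors are complex linear in $\omega$, and every gate is a polynomial. This gives (3). ∎

## B Differential Privacy Proofs

### B.1 Proof of Lemma 2

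For a Borel set $E\subset\mathbb C^m$ and $0<t\le1$,
$$\Pr[\omega\in tE]=t^{2m}\int_E\pi^{-m}e^{-t^2\|x\|^2}\,dx\ge t^{2m}\Pr[\omega\in E].$$
Let $F(x)=\Pr[\|\xi\|\le x]$. Conditioning on $A$ gives
$$F(tx)\ge t^{2m}F(x). \tag{9}$$
Put $R_0=2\sqrt d$. Since $d>2m$, we can choose $\gamma=1/J$ so small that $e^\varepsilon\gamma^d\le\frac12(\gamma/5R_0)^{2m}$.

Let $B_a$ be the open ball of radius $\gamma/2$ around $a$. These $\gamma^{-d}$ balls are disjoint. Fix a grid point $a_0$. If $Y_{a_0}$ lies in one of the balls and $\|Y_{a_0}-a_0-\xi\|\le\gamma/4$, then $\|\xi\|\le R_0$. So some grid point $a$ satisfies
$$\Pr[Y_{a_0}\in B_a]\le\gamma^d\,(F(R_0)+\eta).$$
On the other hand, (9) gives
$$\Pr[Y_a\in B_a]\ge F(\gamma/5)-\eta\ge(\gamma/5R_0)^{2m}F(R_0)-\eta .$$
Closeness of $Y_a$ and $Y_{a_0}$ now yields
$$\delta+(1+e^\varepsilon)\eta\ge\tfrac12(\gamma/5R_0)^{2m}F(R_0).$$
By Markov's inequality, $F(2\rho)\ge3/4$. Since $R_0\ge2$, (9) gives $F(R_0)\ge\frac34\min\{1,\rho^{-2m}\}$. ∎

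### B.2 Proof of Theorem 3

The circuit has no roundings, so Step 1 of Appendix A.3 identifies its limit without any assumption. Given $\omega$, the limit noise is $N(0,\rho^2WI_d)$, where $W=\|\omega\|^2/m$. The variable $V=mW$ has the Gamma distribution with shape $m$ and scale 1.

Wrap-around has exponentially small probability, and can only decrease the magnitudes of the coefficients. The fourth moments of the noise are bounded, so the error is $\rho\sqrt d$.

**Passing to finite $N$.** Fix a grid width, and take any sequence of adjacent pairs of databases. By compactness, we may assume that their sums converge. Apart from wrap-around, the law of the noise given the key depends only on $\omega_N$. If $\omega_N\to\omega\ne0$, this law converges weakly to $N(0,\rho^2WI_d)$. After rounding to the grid, the release then converges in total variation.

By Skorokhod's representation and dominated convergence, the smallest admissible $\delta$ is at most that of the limit mechanism, plus $o(1)$. This holds with or without the key. A diagonal argument lets the grid width tend to zero slowly. It therefore suffices to prove (a) and (b) for the limit mechanism, with a strictly smaller $\delta$.

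**Part (a).** Unit Gaussians at distance $x$ have the exact privacy profile [1]
$$\delta_G(x)=\Phi\Big(\frac x2-\frac\varepsilon x\Big)-e^\varepsilon\,\Phi\Big(-\frac x2-\frac\varepsilon x\Big),$$
where $\Phi$ is the normal distribution function. Its derivative is $\Phi'(x/2-\varepsilon/x)$, which is at most $e^{-\varepsilon^2/(2x^2)}$ for $\varepsilon\le1$. Hence $\delta_G(x)\le x\,e^{-\varepsilon^2/(2x^2)}$.

Put $K=\delta_\beta/\rho$ and $\kappa=\varepsilon^2/(2mK^2)$. The hypothesis says that $\kappa^m\ge\varepsilon/\delta$. Averaging over the key,
$$\mathbb E\,\delta_G(K/\sqrt W)\le K\sqrt m\;\mathbb E\big[V^{-1/2}e^{-\kappa V}\big]=K\sqrt m\,\frac{\Gamma(m-\frac12)}{\Gamma(m)}\,(1+\kappa)^{\frac12-m}.$$
By log-convexity of the Gamma function, $\sqrt m\,\Gamma(m-\frac12)/\Gamma(m)\le\sqrt{m/(m-1)}\le\sqrt2$. So the right side is at most $\varepsilon\kappa^{-m}/\sqrt m<\delta$.

**Part (b).** For $d=2m-1$, the density of the noise at $y$ is proportional to
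$$\int_0^\infty w^{-1/2}\exp\Big(-mw-\frac{\|y\|^2}{2\rho^2w}\Big)dw=\sqrt{\frac\pi m}\;e^{-\sqrt{2m}\,\|y\|/\rho}.$$
This is the output perturbation noise of [3]. By the triangle inequality, it is $(\varepsilon,0)$-private when $\rho\ge\sqrt{2m}\,\delta_\beta/\varepsilon$. Smaller dimensions are marginals of this one.

**Part (c).** The limit noise has the form $\operatorname{Re}(A\omega)$, with $A$ independent of $\omega$ and of the data. Let the last row range over the grid of Lemma 2, with all other rows zero. The lemma, with $\eta=0$, gives $\delta\ge c_1\min\{1,(\rho\sqrt d)^{-4r}\}$. The claim follows. ∎

## C Case Study Details

### C.1 Weak Keys at Finite Dimension

The following estimate uses the standard Fourier method for small-ball probabilities.

**Lemma 5.** *There are absolute constants $C_0,c_0>0$ such that $\Pr[|s(\zeta)|\le t\sqrt N]\ge c_0t^2$ whenever $C_0/\sqrt N\le t\le c_0$.*

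*Proof.* Identify $\mathbb C$ with $\mathbb R^2$. Take a nonzero real Schwartz function $\psi$ with $|\psi|\le1$ and compactly supported Fourier transform. Put $f(x)=(1-|x|^2)\psi(Bx)^2$, with $B$ so large that $\hat f(0)=\int f>0$. Then $f$ is at most the indicator of the unit disc. Also $\hat f$ is Lipschitz and supported in a disc of some radius $C_0\ge1$.

The characteristic function of $s(\zeta)/\sqrt N$ is
$$\phi(y)=\prod_{j<N}\frac{1+2\cos\theta_j}3,\qquad\theta_j=\frac{\langle y,\zeta^j\rangle}{\sqrt N},\qquad\sum_j\theta_j^2=\frac{|y|^2}2 .$$
For $|\theta|\le1$ we have $e^{-\theta^2}\le(1+2\cos\theta)/3\le e^{-\theta^2/4}$. So $e^{-|y|^2/2}\le\phi(y)\le e^{-|y|^2/8}$ for $|y|\le\sqrt N$.

For $C_0/\sqrt N\le t\le1$, Fourier inversion bounds the probability below by
$$\frac{t^2}{4\pi^2}\int_{|y|\le C_0/t}\hat f(ty)\phi(y)\,dy\ \ge\ \frac{t^2}{4\pi^2}\Big(\hat f(0)\int_{|y|\le1}e^{-|y|^2/2}\,dy-O(t)\Big).$$
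This is at least $c_0t^2$ for $t\le c_0$, if $c_0$ is small enough. ∎

### C.2 Proof of Theorem 5

Write $\nu=N/\Delta$, and suppose that $\nu<c/\sqrt n$ for infinitely many $N$, where $c\le1$. Constants $C$ below do not depend on $c$.

Choose a constant $t_0\ge C_0$ with $c_0t_0^2\ge4$, and put $t=t_0/\sqrt n$. Since $n\le N$, Lemma 5 shows that the event $\mathcal W=\{|s(\zeta)|\le t\sqrt N\}$ has probability at least $4/n$ for large $N$. Put $\eta=1/(2(1+e^\varepsilon))$.

Run the circuit on $D_a$, where $a=0$ or $a=(1,0,\dots,0)$. Given $\mathcal W$, the following all hold with probability at least $1-\eta$, for large $C$ and $N$.

1. *Every public polynomial has modulus at most $C\sqrt N$ at $\zeta$.* Their number is bounded in terms of $d$ and $k$. By Lemma 3, the bound fails with probability at most $\eta/5$ before conditioning. The event is efficiently testable from the view, up to negligible error in the threshold. Apply Lemma 4 to the keys, with $h=1_{\mathcal W}$ and with $h=1$. It shows that conditioning on $\mathcal W$ changes this probability negligibly.

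2. *Both $|e(\zeta)|$ and $|e'(\zeta)|$ are at most $C\sqrt N$.* These polynomials are independent of $s$, so Markov's inequality applies.

3. *Encryption errors contribute at most $C(\nu+\sqrt n\,\nu^2)=o(1)$ to $\tilde b$ and $\tilde G$.* Given a key satisfying $\mathcal W$ and item 2, the input errors $\xi$ are independent, with $\mathbb E\xi=\mathbb E\xi^2=0$ and $\mathbb E|\xi|^4\le C\nu^4$. Chebyshev's inequality applies.

4. *There is no wrap-around.* This fails with negligible probability, even given $\mathcal W$.

On these events, since $t\sqrt N\ge1$, each rescale down to scale $\Delta$ adds an error of at most
$$C\sqrt N\,(1+t\sqrt N)/\Delta\le2Ct\nu\le2Ct_0\,c/n .$$
Errors injected at higher scales are $O(N/\Delta^2)=o(1/n)$. Rounding a constant changes it by $O(1/\Delta)=O(n^{-3/2})$.

Induction over the $k$ steps in (7) now shows that every $\tilde\beta^{(i)}$ is $O(1/n)$, and that every $\|\vartheta_i\|$ is at most $Cc/n+o(1/n)$. Hence
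$$\|n\mathcal A_N(D_a)-a\|\le Cc+o(1)<\tfrac12$$
for small $c$ and large $N$.

Consider the event that $\mathcal W$ holds and $\|n\mathcal A_N\|<1/2$. It has probability at least $(1-\eta)\Pr[\mathcal W]$ when $a=0$, and at most $\eta\Pr[\mathcal W]$ for the other database. Privacy given the key therefore requires $1/n\ge\Pr[\mathcal W]/2\ge2/n$, a contradiction. ∎
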